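# RANDOM RESHUFFLING WITHOUT THE CONDITION-NUMBER BARRIER: A 1/(nK²) RATE FROM REFLECTED MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On smooth strongly convex finite sums, constant stepsize SGD with Random Reshuffling (RR) does not improve on the worst-case rate $1/(nK)$ of with-replacement sampling until the number of epochs $K$ reaches the condition number $\kappa$. We show that a change in the update rule removes this barrier on large data sets. Our method adds a momentum vector, reflected once per epoch, and noise that makes the gradient noise isotropic. It evaluates one gradient per component per epoch, ignores component indices, and stores a constant number of vectors. If the gradient covariance at the minimizer is at most $\sigma^2I_d$ and $n$ exceeds a polynomial threshold, its objective gap is $\widetilde{\mathcal O}(d\sigma^2/(\mu nK^2))$, with only logarithmic dependence on $\kappa$. Neither convex components nor continuous Hessians are needed. The number of epochs that suffices to beat with-replacement SGD is therefore set by the anisotropy of the noise, and is polylogarithmic for nearly isotropic noise. We also prove a matching lower bound for all methods that combine gradients linearly with predetermined coefficients. The upper bound rests on an exact conservation law for the Brownian-bridge limit of a reshuffled epoch.

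## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the components are $L$-smooth and $F$ is $\mu$-strongly convex. In each epoch, RR draws a fresh uniform permutation $\pi$ of $[n]$ and runs

$$x_i=x_{i-1}-\eta\nabla f_{\pi(i)}(x_{i-1}),\qquad i=1,\dots,n.$$

The sampling errors sum to zero over an epoch, which is the usual explanation for the advantage of RR over with-replacement SGD (SGD).

Worst-case theory supports this explanation only for long runs. Extending Safran & Shamir (2021), Anonymous (2026) determined the squared-distance error of constant stepsize RR with convex components:

$$\widetilde\Theta\left(\frac{G_*^2}{\mu^2nK}\min\left\{1,\frac\kappa K\right\}\right).\tag{2}$$

Here $\kappa=L/\mu$, and $G_*^2$ is the gradient variance at the minimizer. For $K\lesssim\kappa$ this is the rate of SGD. For $K\gtrsim\kappa$, full-batch gradient descent already converges linearly. So (2) gives no range of $K$ in which RR beats both alternatives.

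This leaves a basic question. Is the cancellation within an epoch useless on ill-conditioned problems when epochs are few, or does the plain update fail to use it? We show that the cancellation can be used.

### 1.1 Summary of Our Contributions

- **A rate without the condition number.** We introduce RR with reflected momentum (RRM). For polynomially large $n$ and $1\lesssim K\lesssim\sqrt\kappa$, its squared-distance error is
$$\widetilde{\mathcal O}\left(\frac{d\sigma^2}{\mu^2nK^2}\right)=\widetilde{\mathcal O}\left(\frac{G_*^2}{\mu^2nK}\cdot\frac\chi K\right),\qquad\chi:=\frac{d\sigma^2}{G_*^2}$$
(Theorem 3.1). Thus the noise anisotropy $\chi$ replaces $\kappa$ in (2). The hard instance behind (2) has $\chi=4$. Beyond $\sqrt\kappa$ epochs, full-batch acceleration attains the same bound.
- **A conservation law.** In the large-$n$ limit, an RRM epoch preserves a Gibbs measure on positions and momenta exactly, however stiff the objective is (Lemma A.1). This prevents the accumulation of noise that normally cancels the benefit of momentum.
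- **A matching lower bound.** For $K\lesssim\sqrt\kappa$ and sufficiently large $d$, no predetermined combination of stepsizes, momentum, averaging and injected noise improves on this rate beyond logarithmic factors (Theorem 4.1).

## 2 PROBLEM SETUP AND RELATED WORK

Norms are Euclidean for vectors and spectral for matrices. Let $x^*$ minimize $F$, and put $F^*=F(x^*)$ and

$$\Sigma_*:=\frac1n\sum_{i=1}^n\nabla f_i(x^*)\nabla f_i(x^*)^\top,\qquad G_*^2:=\operatorname{tr}\Sigma_*.$$

**Assumption 2.1 (Objective).** Every $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex.

**Assumption 2.2 (Noise at the minimizer).** For some $\sigma>0$ and $\beta\ge\sqrt d$, we have $\Sigma_*\preceq\sigma^2I$ and $\max_i\|\nabla f_i(x^*)\|\le\beta\sigma$.

Every finite sum satisfies Assumption 2.2 for some $\sigma,\beta$. If $\sigma^2=\|\Sigma_*\|$, then $\chi\in[1,d]$ is the ratio of the largest eigenvalue of $\Sigma_*$ to the average one.

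**Definition 2.3 (Linear method).** A linear method queries $x_t=\zeta_t+\sum_{j<t}h_{tj}g_j$ for $t=1,\dots,nK$, receives the current component's gradient $g_t$ at $x_t$, and outputs $x_{nK+1}$. The scalars $h_{tj}$ and vectors $\zeta_t$ may be random, but are independent of the sampled indices. Their law may depend on $\Sigma_*$, the initial point, a bound on its distance to $x^*$, and $n,d,K,\mu,L,\sigma,\beta$.

The symbols $\lesssim$, $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide polylogarithmic factors. The letters $c,C$ denote positive numerical constants that may change between lines. We assume $n\ge3$.

### 2.1 Related Work

**Rates for RR.** The large-epoch rate $1/(nK^2)$, with factors of $\kappa$, was established by Nagaraj et al. (2019), Rajput et al. (2020) and Mishchenko et al. (2020). Liu (2026) showed that RR is competitive with SGD for every $K$ when the components are convex. Safran & Shamir (2021), Cha et al. (2023) and Anonymous (2026) showed that its last iterate is no better in the worst case for $K\lesssim\kappa$. The survey of Emmanouilidis (2026) reports the same conclusion in every setting where a small-epoch lower bound is known. Faster rates exist under Hessian regularity (Li, 2026), which we do not assume.

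**Momentum and variance reduction.** Tran et al. (2022) apply Nesterov momentum between shuffled epochs, with component stepsizes $\mathcal O(1/(nL))$. Our stepsize is larger by a factor of about $\kappa/K^2$. SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014) converge linearly, but use two gradients per visit or a table of past gradients. RRM uses neither.

**Ideas we build on.** The time-reversal argument in Lemma A.1 is the one used for Burke's theorem in queueing (Reich, 1957; O'Connell & Yor, 2001). Correcting gradient noise to a prescribed covariance comes from Langevin sampling (Ahn et al., 2012; Das et al., 2023). Restarted Hamiltonian flows are known to accelerate deterministic optimization (Fu & Wibisono, 2025). Lemma B.2 is a variant of the entropy continuity of Polyanskiy & Wu (2016). Our lower bound uses the chain of Nemirovski (1994), with random rotations as in Woodworth & Srebro (2016).

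## 3 CONVERGENCE WITH REFLECTED MOMENTUM

### 3.1 The Method and Its Rate

RRM runs $S$ stages of $N$ epochs each, so $K=SN$. For numerical constants $c_0,c_1$, set

$$\eta=\frac{c_0^2}{\mu nN^2},\qquad s=\eta\sigma\sqrt n,\qquad\varepsilon=(\eta nLN)^{-1/2}.$$

A stage starts at the previous stage's output $x$, with momentum $u=0$. Each of its epochs has three steps.

1. **Jitter.** Add independent $\mathcal N(0,\varepsilon^2s^2I)$ vectors to $x$ and $u$.
2. **Pass.** Draw a permutation $\pi$. Starting from $x_0=x$, run
$$x_i=x_{i-1}-\eta\nabla f_{\pi(i)}(x_{i-1})+\frac un+sz_i,\qquad i=1,\dots,n.$$
3. **Reflect.** Set $u\leftarrow2(x_n-x_0)-u$ and $x\leftarrow x_n$.

The stage outputs the average of its $nN$ query points.

The vectors $z_i$ make the total noise nearly isotropic. Let $p=\lceil\log_2n\rceil$, $q=\lfloor c_1n/(p\kappa^2)\rfloor$ and $b=pq$. Divide the pass into blocks of length $b$, and each complete block into $p$ parts of length $q$. Let $\widehat A_{jr}$ be the mean of $gg^\top/\sigma^2$ over the gradients $g$ observed in part $r$ of block $j$.

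Draw a standard Brownian bridge $W''$ in $\mathbb R^d$, and let $\Delta_j=W''_{jb/n}-W''_{(j-1)b/n}$. Set $z_i=0$ except at the ends of complete blocks, where

$$z_{jb}=\sqrt2\,\Pi_j\left(\sum_{r=0}^p\binom{1/2}r\left(-\frac12\right)^r\widehat A_{jr}\cdots\widehat A_{j1}\Delta_j\right).\tag{3}$$

Here $\Pi_j$ projects onto the centered ball of radius $\|\Delta_j\|$. Formula (3) approximates $(2I-A)^{1/2}\Delta_j$, where $A=\Sigma_*/\sigma^2$. The bridge is generated sequentially, and each matrix-vector product is accumulated as its gradients arrive. RRM therefore stores $\mathcal O(1)$ vectors and uses $\mathcal O(d)$ operations per gradient.

**Theorem 3.1 (Upper bound).** *There are numerical constants $c_0,c_1,C_0,C$ with the following property. Suppose Assumptions 2.1 and 2.2 hold, $c_0\le N\le\sqrt\kappa$, and*

$$n\ge C_0\,\beta^2\kappa^8\log^4n.\tag{4}$$

*For every initial point $x_{\rm init}$ and every $S\ge1$, the output $\hat x$ of RRM satisfies*

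$$\mathbb EF(\hat x)-F^*\le\left(\frac34\right)^S\big(F(x_{\rm init})-F^*\big)+C\,\frac{d\sigma^2\log\kappa}{\mu nN^2}.$$

The proof is in Appendices A–C. Given a budget $K$ and a bound $D\ge\|x_{\rm init}-x^*\|$, take $S=\lceil4\log(2+\mu LD^2nK^2/(d\sigma^2))\rceil$ and $N=\lfloor K/S\rfloor$. Whenever $c_0\le N\le\sqrt\kappa$, we obtain

$$\frac\mu2\,\mathbb E\|\hat x-x^*\|^2\le\mathbb EF(\hat x)-F^*=\widetilde{\mathcal O}\left(\frac{d\sigma^2}{\mu nK^2}\right).\tag{5}$$

If $N>\sqrt\kappa$, full-batch accelerated gradient descent reduces the gap by a factor $2e^{-K/\sqrt\kappa}\le2e^{-S}$ (Nesterov, 2004). Hence, under (4), the bound (5) is attainable for every $K\gtrsim1$.

The obstacle in the proof is error accumulation. Momentum allows a stepsize of order $1/(\mu nN^2)$, whose noise level $\eta d\sigma^2$ is the desired rate. But treating each epoch as an inexact oracle call charges this error $N$ times (Devolder et al., 2014), which returns the rate of SGD.

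Reshuffling provides additional structure. Its cumulative noise is close to a Brownian bridge, and a bridge plus an independent Gaussian drift of the right variance is a Brownian motion. When the momentum has that Gaussian law, an epoch is a Langevin diffusion. Reversing this diffusion in time exchanges the old momentum with the reflected one, up to sign. The resulting invariance limits the gain in energy over a whole stage to $\widetilde{\mathcal O}(\eta d\sigma^2)$, plus a small fraction of the initial gap.

### 3.2 Comparison with RR and SGD

**Reshuffling alone.** For even $n$ and $\kappa\ge4096$, Anonymous (2026, Theorem A.4) gives a four-dimensional instance on which constant stepsize RR has last-iterate squared error $\Omega(\min\{D^2,G_*^2/(\mu^2nK)\})$ for $K\le\kappa$. Its component gradients at $x^*$ are $\pm G_*$ times a unit vector, so we may take $\sigma=G_*$ and $\beta=2$. On this instance, under (4) and for $D\ge G_*/(\mu\sqrt{nK})$, RRM improves on RR by a factor $\widetilde\Omega(K)$.

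**Momentum alone.** With replacement, no linear method improves on SGD. The argument of Anonymous (2026, Proposition A.2) extends as follows. Take $f_i(x)=\frac\mu2\|x-x^*\|^2+\langle\xi_i,x\rangle$ with $\sum_i\xi_i=0$, and condition on the method's randomness. The output has the form $\zeta+\sum_tc_t(\xi_{i_t}-\mu x^*)$. Put $\theta=-\mu\sum_tc_t$ and average over two opposite minimizers of norm $D$. By Cauchy–Schwarz, the squared error is at least

$$(1-\theta)^2D^2+\frac{\theta^2G_*^2}{\mu^2nK}\ge\frac12\min\left\{D^2,\frac{G_*^2}{\mu^2nK}\right\}.$$

Thus the improvement in (5) depends on sampling without replacement.

## 4 OPTIMALITY AMONG LINEAR METHODS

When $\Sigma_*$ is known, we may replace every $\widehat A_{jr}$ in (3) by $A$. RRM is then a linear method, and the proof of Theorem 3.1 is unchanged. Its rate is optimal in this class.

**Theorem 4.1 (Lower bound).** *Suppose $\kappa\ge CK^2\log^2n$, $CK^3\log^4n\le d\le n$, and $D\ge\sigma\sqrt d/(\mu\sqrt nK)$. For every linear method run under random reshuffling from the origin, there is a finite sum with convex components and $\|x^*\|\le D$, satisfying Assumptions 2.1 and 2.2 with $\beta=\sqrt d$, such that*

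$$\mathbb E\|\hat x-x^*\|^2\ge c\,\frac{d\sigma^2}{\mu^2nK^2\log^4n}.$$

The proof is in Appendix D. Together, the theorems show that the minimax squared-distance rate of linear methods under reshuffling is

$$\widetilde\Theta\left(\frac{d\sigma^2}{\mu^2nK^2}\right)\qquad\text{for }1\lesssim K\lesssim\min\{\sqrt\kappa,d^{1/3}\},\quad n\gtrsim\beta^2\kappa^8.$$

## 5 CONCLUSION

The transition at $K\asymp\kappa$ is not inherent in reshuffled data. On large data sets with nearly isotropic noise, a method with the per-step cost of SGD attains the rate $1/(nK^2)$ after polylogarithmically many epochs.

The result has three limitations. The exponent of $\kappa$ in (4) is large, and we have not optimized it. We do not determine the best dependence on $\chi$. Finally, Theorem 4.1 does not cover nonlinear methods.

## A THE IDEAL EPOCH

### A.1 Normalization

Write $y=(x-x^*)/s$, and measure the momentum in units of $s$ as well. Define

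$$V(y)=\frac{F(x^*+sy)-F^*}{\eta\sigma^2},\qquad a_i=\frac{\nabla f_i(x^*)}\sigma,\qquad\phi_i(y)=\frac{\eta n}s\big(\nabla f_i(x^*+sy)-\nabla f_i(x^*)\big).$$

Then $V$ has minimum $V(0)=0$, and is $m$-strongly convex and $\ell$-smooth, where

$$m=c_0^2/N^2\le1,\qquad\ell=\kappa m\in[1,\kappa],\qquad\varepsilon^2=1/(\ell N).$$

Each $\phi_i$ is $\ell$-Lipschitz and vanishes at zero, and their mean is $\nabla V$. The $a_i$ sum to zero, have norms at most $\beta$, and have covariance $A\preceq I$. A pass from $(y,u)$ becomes

$$y_i=y_{i-1}-\frac1n\phi_{\pi(i)}(y_{i-1})-\frac{a_{\pi(i)}}{\sqrt n}+\frac un+z_i,\qquad y_0=y.\tag{6}$$

Let $\mathbb B$ be the law of a standard Brownian bridge in $\mathbb R^d$ on $[0,1]$. Given $Z=(y,u)$ and an independent $W\sim\mathbb B$, the *ideal epoch* is the solution of

$$Y_t=y+tu-J_t+\sqrt2W_t,\qquad J_t=\int_0^t\nabla V(Y_r)\,dr.$$

Its final state is $Z^+=(y^+,u^+)$, where

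$$y^+=Y_1=y+u-J_1,\qquad u^+=2(y^+-y)-u=u-2J_1.$$

We also set

$$\widetilde J_t=J_t-tJ_1,\qquad W_t^+=W_t-\sqrt2\widetilde J_t,\qquad\bar Y=\int_0^1Y_t\,dt.$$

The *energy* is $H(y,u)=V(y)+\|u\|^2/4$. Let $\gamma$ be the probability measure on $\mathbb R^{2d}$ with density proportional to $e^{-H}$.

### A.2 The Conservation Law

**Lemma A.1.** *The map $(Z,W)\mapsto(Z^+,W^+)$ preserves $\gamma\otimes\mathbb B$.*

*Proof.* Under $\gamma\otimes\mathbb B$ we have $u\sim\mathcal N(0,2I)$. Thus $tu+\sqrt2W_t$ is $\sqrt2$ times a standard Brownian motion, independent of $y$. So $Y$ is the Langevin diffusion for $V$, started from its invariant law. This diffusion is reversible: $(Y_{1-t})_t$ has the same law as $(Y_t)_t$ (Kent, 1978; the case of Lipschitz $\nabla V$ follows by mollification).

For a continuous path $X$, put $\Omega_t=X_t-X_0+\int_0^t\nabla V(X_r)\,dr$ and

$$\mathcal R(X)=\Big(X_0,\ \Omega_1,\ \big((\Omega_t-t\Omega_1)/\sqrt2\big)_t\Big).$$

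By definition, $\mathcal R(Y)=(y,u,W)$. For the reversed path,

$$\Omega_t=Y_{1-t}-Y_1+J_1-J_{1-t}=-tu^++\sqrt2W^+_{1-t}.$$

Therefore $(y^+,-u^+,W^+_{1-\cdot})$ has law $\gamma\otimes\mathbb B$. Changing the sign of the momentum and reversing the bridge both preserve this law. □

For a random state $Z$, let $\Phi(Z)=\mathrm{KL}(\operatorname{law}Z\,\|\,\gamma)$. For an ideal epoch, let $Q=\mathrm{KL}(\operatorname{law}W^+\,\|\,\mathbb B)$.

**Lemma A.2.** *If $\Phi(Z)<\infty$, then*

$$\text{(a) }\Phi(Z^+)+Q\le\Phi(Z),\qquad\text{(b) }\mathbb EH(Z)\le1.02\,\Phi(Z)+10d,\qquad\text{(c) }\sup_t\mathbb E\|\widetilde J_t\|^2\le Q+d.$$

*Proof.* By Lemma A.1 and data processing, the divergence of $(Z^+,W^+)$ from $\gamma\otimes\mathbb B$ is at most $\Phi(Z)$. Divergence from a product measure is at least the sum of the marginal divergences. This gives (a).

For the other parts, use $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. Convexity gives $H(z)/100\ge H(z/100)$, so a change of variables yields $\mathbb E_\gamma e^{0.99H}\le100^{2d}$. This proves (b).

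Under $\mathbb B$, each coordinate at time $t$ has variance at most $1/4$, so $\mathbb E_{\mathbb B}e^{\|W_t\|^2}\le2^{d/2}$. Hence $\mathbb E\|W_t^+\|^2\le Q+d/2$. Now (c) follows from $\|\widetilde J_t\|^2\le\|W_t\|^2+\|W_t^+\|^2$. □

### A.3 A Virial Inequality

The next lemma shows that, over many epochs, at most about two thirds of the energy is potential energy.

**Lemma A.3.** *Suppose $\Phi(Z)<\infty$ and $\max\{\mathbb EH(Z),\mathbb EH(Z^+),d\}\le E$. Then*

$$6\,\mathbb EV(\bar Y)\le4E+\mathbb E\langle y,u\rangle-\mathbb E\langle y^+,u^+\rangle+C\sqrt{E(Q+d)}.$$

*Proof.* Let $v=y^+-y=(u+u^+)/2$, $P_t=y+tv$ and $\bar J=\int_0^1\widetilde J_t\,dt$. We have

$$Y_t-P_t=\sqrt2W_t-\widetilde J_t,\qquad\nabla V(Y_t)=J_1+\tfrac d{dt}\widetilde J_t,\qquad\widetilde J_0=\widetilde J_1=0.$$

Consequently,

$$R:=\int_0^1\langle\nabla V(Y_t),Y_t-P_t\rangle\,dt=\sqrt2M-\langle J_1,\bar J\rangle,\qquad M:=\int_0^1\langle\nabla V(Y_t),W_t\rangle\,dt.$$

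Apply the convexity inequality at $Y_t$, first against $P_t$ and then against $0$. Integrating and using Jensen's inequality gives

$$V(\bar Y)\le\tfrac12V(y)+\tfrac12V(y^+)+R,\qquad V(\bar Y)\le\langle J_1,P_{1/2}\rangle-\langle\bar J,v\rangle+R.$$

Moreover,

$$\langle y^+,u^+\rangle-\langle y,u\rangle=\|v\|^2-2\langle J_1,P_{1/2}\rangle,\qquad\|v\|^2\le\tfrac12\|u\|^2+\tfrac12\|u^+\|^2.$$

Four times the first bound on $V(\bar Y)$ plus twice the second therefore gives

$$6V(\bar Y)\le2H(Z)+2H(Z^+)+\langle y,u\rangle-\langle y^+,u^+\rangle+6\sqrt2M-\langle6J_1+2v,\bar J\rangle.$$

Both $J_1=(u-u^+)/2$ and $v$ have second moment at most $4E$. By Lemma A.2(c), the last inner product has absolute expectation at most $16\sqrt{E(Q+d)}$.

It remains to bound $\mathbb EM$. For $r\le t$, the conditional mean of $W_t$ given $Z$ and $W|_{[0,r]}$ is $\frac{1-t}{1-r}W_r$. By Fubini's theorem,

$$\int_0^1\frac{\mathbb E\langle J_t,W_t\rangle}{1-t}\,dt=\int_0^1\!\!\int_0^t\frac{\mathbb E\langle\nabla V(Y_r),W_r\rangle}{1-r}\,dr\,dt=\mathbb EM.$$

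Now use $J_t=tJ_1+\widetilde J_t$, $\mathbb E\|W_t\|^2=t(1-t)d$ and $\int_0^1\sqrt{t/(1-t)}\,dt\le2$. This gives $\mathbb EM\le2\sqrt d\,(2\sqrt E+\sqrt{Q+d})\le6\sqrt{E(Q+d)}$. □

## B PROOF OF THE UPPER BOUND

We need two results to pass from ideal epochs to actual ones. The first is proved in Appendix C.

**Proposition B.1.** *Fix $c_0\ge2$ and $\delta\in(0,1)$. There are $c_1,C_0$ such that, under the hypotheses of Theorem 3.1, the randomness of a pass can be coupled with $W\sim\mathbb B$ so that, for every $(y,u)$,*

$$\sup_{t\in[0,1]}\mathbb E\|y_{\lfloor nt\rfloor}-Y_t\|^2\le\alpha^2\big(H(y,u)+d\big),\qquad\alpha:=\delta\varepsilon/N.$$

*The coupling does not depend on $(y,u)$.*

The second explains the jitter. Let $\mathsf h$ denote differential entropy.

**Lemma B.2.** *Let $X,X'\in\mathbb R^{2d}$ be square integrable, let $w^2=\mathbb E\|X-X'\|^2$, and let $g$ be an independent standard Gaussian. Then*

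$$\mathsf h(X+\varepsilon g)\le\mathsf h(X'+\varepsilon g)+\frac{\sqrt{2d}\,w}\varepsilon+\frac{w^2}{2\varepsilon^2}.$$

*Proof.* Let $e^{-U}$ be the density of $X'+\varepsilon g$. Differentiating the Gaussian convolution gives

$$\nabla U(z)=\varepsilon^{-1}\mathbb E[g\mid X'+\varepsilon g=z],\qquad\nabla^2U\preceq\varepsilon^{-2}I.$$

In particular, $\mathbb E\|\nabla U(X'+\varepsilon g)\|^2\le2d/\varepsilon^2$. Nonnegativity of KL gives $\mathsf h(X+\varepsilon g)\le\mathbb EU(X+\varepsilon g)$. Expand $U$ around $X'+\varepsilon g$ and apply Cauchy–Schwarz. □

*Proof of Theorem 3.1.* Fix a stage and condition on its starting point $y_{\rm in}$. Let $Z_k=(y^k,u^k)$ be the actual state after the jitter of epoch $k$. Define $Z_{N+1}$ using one extra jitter. From each $Z_k$, run the ideal epoch coupled as in Proposition B.1, obtaining $Z_k^+$, $Q_k$ and $\bar Y_k$.

If $e_k$ is the difference between the actual and ideal final positions, then

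$$Z_{k+1}=Z_k^++(e_k,2e_k)+\varepsilon g_k,$$

where $g_k$ is an independent standard Gaussian. Put $\Phi_k=\Phi(Z_k)$. In Steps 1–3, $C$ does not depend on $c_0$ or $\delta$.

**Step 1: the initial divergence.** We have $\Phi(Z)=\mathbb EH(Z)-\mathsf h(Z)+\log\int e^{-H}$. The function $H$ is $\ell$-smooth and at least $\frac m2\|y\|^2+\frac14\|u\|^2$. Since $Z_1\sim\mathcal N((y_{\rm in},0),\varepsilon^2I)$,

$$\Phi_1\le V(y_{\rm in})+\ell\varepsilon^2d-d+d\log\frac{\sqrt{2/m}}{\varepsilon^2}\le V(y_{\rm in})+d\log(2c_0\kappa).\tag{7}$$

**Step 2: the divergence stays bounded.** Let $w_k^2=5\,\mathbb E\|e_k\|^2$. Proposition B.1 and Lemma A.2(b) give $w_k^2\le C\alpha^2(\Phi_k+d)$. By smoothness and $\|\nabla H\|^2\le2\ell H$,

$$\mathbb EH(Z_{k+1})\le\mathbb EH(Z_k^+)+w_k\sqrt{2\ell\,\mathbb EH(Z_k^+)}+\frac\ell2w_k^2+\ell\varepsilon^2d.$$

Independent noise does not decrease entropy, so Lemma B.2 gives

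$$\mathsf h(Z_{k+1})\ge\mathsf h(Z_k^+)-\frac{\sqrt{2d}\,w_k}\varepsilon-\frac{w_k^2}{2\varepsilon^2}.$$

Combine these bounds with Lemma A.2(a,b), $\ell\varepsilon^2=1/N$ and $\alpha/\varepsilon=\delta/N$. We obtain

$$\Phi_{k+1}+Q_k\le\Phi_k+\frac dN+\frac{C\delta}N(\Phi_k+d).\tag{8}$$

Thus $\Phi_k+d\le e^{C\delta}(\Phi_1+2d)$ for $k\le N+1$. Set $E=1.05\,\Phi_1+15d$. For small enough $\delta$, Lemma A.2 and the sum of (8) over $k$ show that

$$\mathbb EH(Z_k)\le E,\qquad\mathbb EH(Z_k^+)\le E,\qquad\sum_{k=1}^NQ_k\le E.$$

**Step 3: averaging.** Write $\Lambda(y,u)=\langle y,u\rangle$, so that $|\Lambda|\le\sqrt{2/m}\,H$. The jitter does not change $\mathbb E\Lambda$. By Cauchy–Schwarz,

$$|\mathbb E\Lambda(Z_{k+1})-\mathbb E\Lambda(Z_k^+)|\le C\alpha E/\sqrt m\le C\delta E.$$

Average Lemma A.3 over the stage. The terms involving $\Lambda$ telescope up to these errors, giving

$$\frac6N\sum_{k=1}^N\mathbb EV(\bar Y_k)\le4E+\frac{CE}{N\sqrt m}+C\delta E+C\sqrt{E(E/N+d)}.$$

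Recall that $N\sqrt m=c_0$ and $N\ge c_0$. Choosing $c_0$ large and $\delta$ small, and applying Young's inequality to $\sqrt{Ed}$, we get $\frac1N\sum_k\mathbb EV(\bar Y_k)\le0.68E+Cd$.

Let $\bar y_k$ be the mean of the actual query points in epoch $k$. Proposition B.1 gives $\mathbb E\|\bar y_k-\bar Y_k\|^2\le2\alpha^2E$. Smoothness gives $V(\bar y_k)\le1.01V(\bar Y_k)+C\ell\|\bar y_k-\bar Y_k\|^2$, and $\ell\alpha^2\le\delta^2$. After decreasing $\delta$ if necessary, convexity shows that the stage output satisfies

$$\mathbb EV(y_{\rm out})\le0.7E+Cd\le\tfrac34\Phi_1+Cd.$$

**Step 4: iteration.** Fix these $c_0,\delta$, and take $c_1,C_0$ from Proposition B.1. By (7),

$$\mathbb EV(y_{\rm out})\le\tfrac34V(y_{\rm in})+Cd\log\kappa.$$

Iterate over the $S$ stages and multiply by $\eta\sigma^2=c_0^2\sigma^2/(\mu nN^2)$. □

## C APPROXIMATION OF A RESHUFFLED EPOCH

We use four known facts.

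- **(F1)** A Euclidean martingale starting at zero, with $k$ increments of norm at most $R$, reaches norm $t$ with probability at most $2e^{-t^2/(2kR^2)}$ (Pinelis, 1994). This also applies to the sum of $k$ draws without replacement from vectors that sum to zero and have norms at most $R/2$, by taking its Doob martingale.
- **(F2)** Suppose symmetric $d\times d$ matrices $B_i$ sum to zero, with $\|B_i\|\le R$ and $\|\frac1n\sum B_i^2\|\le\nu$. The sum of $k$ draws without replacement has norm at least $t$ with probability at most $2d\exp(-t^2/(2k\nu+2Rt/3))$ (Tropp, 2012; Gross & Nesme, 2010).
- **(F3)** A sum of $k$ centered i.i.d. vectors in $\mathbb R^d$ of norm at most $R$ is within $\mathcal W_2$-distance $5R\sqrt d(1+\log k)$ of the centered Gaussian with the same covariance (Zhai, 2018, Theorem 1.1).
- **(F4)** For positive semidefinite $B,B'$, we have $\|B^{1/2}-B'^{1/2}\|_F^2\le\|B-B'\|_*$, where $\|\cdot\|_*$ is the nuclear norm (Powers & Størmer, 1970).

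### C.1 Coupling the Permutation with a Bridge

**Lemma C.1.** *Let $X_i=n^{-1/2}\sum_{k\le i}a_{\pi(k)}$ and suppose $n\ge\beta^2$. There is a coupling of $\pi$ with $W'\sim\mathbb B$ such that*

$$\sup_t\mathbb E\|X_{\lfloor nt\rfloor}-A^{1/2}W'_t\|^2\le C\,\frac{d\beta\log^2n}{\sqrt n}.$$

*Proof.* Use segments of length $k=\lceil\beta\sqrt n\rceil$, and consider those $j$ with $R_j:=n-jk>0$. Before segment $j$, let the $R=R_{j-1}$ unused vectors have mean $\bar a_j$ and covariance $A_j$. Let $T_j$ be the sum of $a_{\pi(i)}-\bar a_j$ over the segment. Since $\sum a_i=0$,

$$X_{jk}=\frac{R_j}RX_{(j-1)k}+\frac{T_j}{\sqrt n}.$$

A bridge obeys the corresponding recursion

$$W'_{jk/n}=\frac{R_j}RW'_{(j-1)k/n}+\sqrt{\frac{kR_j}{nR}}\,g_j$$

with independent standard Gaussians $g_j$. Conditionally on the past, we compare $T_j$ with $\sqrt{kR_j/R}\,A^{1/2}g_j$ in four steps.

1. Draw i.i.d. from the unused indices, and take the first $k$ distinct indices as the segment. Let $T_j'$ be the centered sum of the first $k$ draws. Given the segment as a set, symmetry shows that $T_j'$ has mean $T_j$. The mean of $\|T_j'-T_j\|^2$ is therefore the difference of the two variances, $\frac{k(k-1)}{R-1}\operatorname{tr}A_j$. Its expectation is at most $k^2d/R$.
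2. By (F3), the squared $\mathcal W_2$-distance from $T_j'$ to $\mathcal N(0,kA_j)$ is at most $Cd\beta^2\log^2n$.
3. The unused set is uniform, and $\frac1n\sum\|a_i\|^4\le\beta^2d$. Hence $\mathbb E\|A_j+\bar a_j\bar a_j^\top-A\|_F^2\le\beta^2d/R$ and $\mathbb E\|\bar a_j\|^2\le d/R$. It follows that $\mathbb E\|A_j-A\|_*\le2d\beta/\sqrt R$. By (F4), replacing $kA_j$ with $kA$ costs at most $2kd\beta/\sqrt R$ in expected squared distance.
4. Rescaling by $\sqrt{R_j/R}$ costs at most $k^2d/R$.

Choose these couplings sequentially. Each $g_j$ is then standard Gaussian given the past, and the coupling errors are martingale differences. Since $R_j/R\le1$, the mean squared error at any grid point is at most

$$\frac Cn\sum_j\left(\frac{k^2d}{R_{j-1}}+d\beta^2\log^2n+\frac{kd\beta}{\sqrt{R_{j-1}}}\right)\le Cd\left(\frac{k\log n}n+\frac{\beta^2\log^2n}k+\frac\beta{\sqrt n}\right).$$

Complete $W'$ between the grid points. The increments of both processes from the preceding grid point have second moment at most $kd/n$. Substituting the value of $k$ finishes the proof. □

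### C.2 Stability

**Lemma C.2.** *Let bounded measurable paths $U,U'$ solve*

$$U_t=y+tu-\int_0^t\nabla V(U_r)\,dr+\omega_t\tag{9}$$

*with forcings $\omega$ and $\omega'$, respectively. Then*

$$\|U_t-U'_t\|\le\|\omega_t-\omega'_t\|+\Big(\ell\int_0^t\|\omega_r-\omega'_r\|^2\,dr\Big)^{1/2}.$$

*Proof.* Put $e=(U-\omega)-(U'-\omega')$ and $g=\nabla V(U)-\nabla V(U')$. Then $e_0=0$ and $\dot e=-g$. Cocoercivity gives

$$\tfrac d{dt}\|e\|^2\le-\tfrac2\ell\|g\|^2+2\|g\|\|\omega-\omega'\|\le\tfrac\ell2\|\omega-\omega'\|^2.$$

Integrate and use the triangle inequality. □

### C.3 Proof of Proposition B.1

Here $C$ may depend on $c_0$ and $c_1$, but not on $C_0$. Put $\psi_j=\phi_j-\nabla V$ and

$$I_i=\sum_{k\le i}z_k,\qquad\mathcal E_i=\frac1n\sum_{k\le i}\psi_{\pi(k)}(y_{k-1}).$$

By (6), the path $y_{\lfloor nt\rfloor}$ solves (9) with

$$\omega_t=-X_i+I_i-\mathcal E_i-(t-i/n)\big(u-\nabla V(y_i)\big),\qquad i=\lfloor nt\rfloor.$$

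We first compare $\omega$ with

$$\omega_t^0=-X_{\lfloor nt\rfloor}+(2I-A)^{1/2}W''_{(b/n)\lfloor nt/b\rfloor}.$$

**Step 1: a likely event.** Condition on $W''$. Define

$$\Gamma=\sqrt2\sum_j\|\Delta_j\|,\qquad\lambda=4(\kappa+\log n),\qquad r=C_1\big(\|y\|+\|u\|+\Gamma+\beta\kappa\sqrt{\log n}\big),$$

where $C_1$ is a large numerical constant. The projection in (3) ensures $\sum_i\|z_i\|\le\Gamma$. Let $\mathcal E_i'$ be $\mathcal E_i$ with each $y_{k-1}$ projected onto the centered ball of radius $r$. With probability at least $1-e^{-\lambda}$,

$$\max_i\|X_i\|\le C\beta\sqrt\lambda,\qquad\max_i\|\mathcal E_i'\|\le C\ell r\sqrt{\frac{d\lambda}n},\qquad\max_{\text{parts}}\Big\|\frac1q\sum_{i\in\text{part}}a_{\pi(i)}a_{\pi(i)}^\top-A\Big\|\le C\beta\sqrt{\frac\lambda q}\le1.\tag{10}$$

The first bound follows from (F1). The third follows from (F2) with $R=\nu=\beta^2$, together with (4).

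For the second bound, the maps $\psi_j$ sum to zero, vanish at zero, and are $2\ell$-Lipschitz. Apply (F1) on an $(r/n)$-net of the ball, of size at most $(3n)^d$. Simultaneously for all $k$ and all $\|v\|\le r$, the mean of $\psi_{\pi(i)}(v)$ over the last $k$ positions then has norm at most $C\ell r\sqrt{d\lambda/k}$. This bounds the conditional means of the summands of $\mathcal E'$, whose total contribution is at most $C\ell r\sqrt{d\lambda/n}$. The remainder is a martingale with increments of norm at most $4\ell r/n$, and (F1) applies again.

**Step 2: the iterates stay in the ball.** Assume (10), and suppose $y_0,\dots,y_{i-1}$ have norm at most $r$. Then $\mathcal E_k=\mathcal E_k'$ for $k\le i$. The solution of (9) with forcing $I_{\lfloor nt\rfloor}$ has norm at most $\|y\|+\|u\|+\Gamma$, because $\langle\nabla V(v),v\rangle\ge0$. Comparing with it by Lemma C.2 gives

$$\|y_i\|\le\|y\|+\|u\|+\Gamma+C\beta\sqrt{\ell\lambda}+C\ell^{3/2}r\sqrt{d\lambda/n}\le r.$$

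The last inequality uses the choice of $C_1$ and (4). By induction, all iterates lie in the ball and $\mathcal E=\mathcal E'$.

**Step 3: the injected noise.** An observed gradient divided by $\sigma$ equals $a_{\pi(i)}+\phi_{\pi(i)}(y_{i-1})/\sqrt n$. Hence, on (10),

$$\vartheta:=\min\Big\{1,\max_{j,k}\|\widehat A_{jk}-A\|\Big\}\le C\big(\beta\sqrt{\lambda/q}+\ell r/\sqrt n\big).$$

If $\vartheta\le1/2$, a product of $k$ of these matrices differs from $A^k$ by at most $k\vartheta(3/2)^{k-1}$. The $k$th coefficient in (3) has magnitude at most $2^{-k}$, and $\Pi_j$ fixes $(I-A/2)^{1/2}\Delta_j$. Therefore

$$\|z_{jb}-(2I-A)^{1/2}\Delta_j\|\le C(\vartheta+1/n)\|\Delta_j\|.$$

If $\vartheta>1/2$, the same bound holds because of the projection. On (10) we conclude that

$$\sup_t\|\omega_t-\omega_t^0\|\le C\ell r\sqrt{d\lambda/n}+C\Gamma\big(\beta\sqrt{\lambda/q}+\ell r/\sqrt n\big).\tag{11}$$

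Outside (10), the recursion (6) still gives $\|y_i\|\le e^\ell(\|y\|+\|u\|+\Gamma+\beta\sqrt n)$. The left side of (11) is then at most $C\ell e^\ell\sqrt n\,r$. Since $e^{-\lambda/2}=e^{-2\kappa}n^{-2}$, this event contributes at most $Cr/n$ to its conditional $L^2$ norm.

Now average over $W''$, and write $H=H(y,u)$. Since $n/b\le C\kappa^2$ and $\ell(\|y\|+\|u\|)\le C\kappa\sqrt H$,

$$\|\Gamma\|_{L^4}\le C\kappa\sqrt d,\qquad\|\ell r\|_{L^4}\le C\big(\kappa\sqrt H+\beta\kappa^2\sqrt{\log n}\big).$$

Also $\lambda\le C\kappa\log n$, $1/q\le C\kappa^2\log n/n$ and $\sqrt d\le\beta$. Substituting into (11) gives

$$\sup_t\|\omega_t-\omega_t^0\|_{L^2}\le C\,\frac{\beta\kappa^3\log n}{\sqrt n}\sqrt{H+d}.\tag{12}$$

**Step 4: conclusion.** Take $W'$ from Lemma C.1, with $(\pi,W')$ independent of $W''$, and define

$$\sqrt2W=-A^{1/2}W'+(2I-A)^{1/2}W''.$$

Then $W\sim\mathbb B$, and the construction does not involve $(y,u)$. Rounding the time argument of $W''$ in $\omega^0$ costs at most $\sqrt{2db/n}\le\sqrt{2c_1d}/\kappa$ in $L^2$. Together with (12) and Lemma C.1, this gives

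$$\sup_t\|\omega_t-\sqrt2W_t\|_{L^2}\le\left(\frac{\sqrt{2c_1}}\kappa+C\,\frac{\beta\kappa^3\log n}{\sqrt n}+C\,\frac{\sqrt\beta\log n}{n^{1/4}}\right)\sqrt{H+d}.$$

Choose first $c_1$ small and then $C_0$ large. By (4), the bracket is at most $\delta/(2c_0^2\kappa)$. Lemma C.2 now yields

$$\sup_t\|y_{\lfloor nt\rfloor}-Y_t\|_{L^2}\le\frac{\delta\sqrt\ell}{c_0^2\kappa}\sqrt{H+d}=\frac\delta{\sqrt\ell\,N^2}\sqrt{H+d}\le\alpha\sqrt{H+d}.\qquad\square$$

## D PROOF OF THE LOWER BOUND

Auxiliary notation in this appendix is independent of Appendices A–C. Split $x=(v,w)$ into parts of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. The variable $v$ carries a chain of hidden directions, and $w$ carries the noise. Advancing along the chain within an epoch will make $w$ large, which hides the next direction.

### D.1 The Noise

Let $\lambda=C_2\log n$ for a large constant $C_2$. There are vectors $\xi_1,\dots,\xi_n$ in the $w$-space and a number $G\in[c\sigma\sqrt d,\sigma\sqrt d]$ with the following properties. The vectors sum to zero, have norms at most $\sigma\sqrt d$, and have covariance at most $\sigma^2I$. For distinct $i,j,i',j'$,

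$$G\le\|\xi_i-\xi_j\|\le2G,\qquad|\langle\xi_i-\xi_j,\xi_{i'}-\xi_{j'}\rangle|\le G^2/\lambda.$$

To obtain them, take independent random sign vectors, subtract their mean, and multiply by a small constant times $\sigma$. The displayed bounds follow from Hoeffding's inequality, since $d\ge C\log^3n$. The covariance bound follows from the $\mathcal O(\sqrt n+\sqrt d)$ bound on the norm of a random sign matrix.

**Lemma D.1.** *Draw $i_1,\dots,i_k$ without replacement from a set of $R\ge2k$ indices. For every fixed vector $p$ and every $a\in\mathbb R^k$,*

$$\mathbb P\Big(\Big\|p+\sum_ja_j\xi_{i_j}\Big\|<\frac{G\|a\|_2}{2\lambda}\Big)\le\frac2R.$$

*Proof.* We may assume $\|a\|_2=1$. If some $|a_j|\ge1/\lambda$, condition on all the other draws. At least $R/2$ choices of $i_j$ remain, and at most one satisfies the inequality.

Otherwise, draw $k$ further indices $i_j'$, and swap each pair $(i_j,i_j')$ according to an independent sign $\epsilon_j$. Given the pairs, the vector has the form $p'+\sum_j\epsilon_jb_j$, where $b_j=a_j(\xi_{i_j}-\xi_{i_j'})/2$. Its mean squared norm is at least $G^2/4$.

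The Gram matrix of the $b_j$ has Frobenius norm at most $2G^2/\lambda$. So the norm of the vector is a convex function of the signs with Lipschitz constant at most $G\sqrt{2/\lambda}$. A convex $\Lambda$-Lipschitz function of independent signs deviates from its median by $t$ with probability at most $4e^{-t^2/(16\Lambda^2)}$ (Talagrand, 1996). In particular, the median is at least $G/2-CG/\sqrt\lambda$. The norm is thus below $G/4$ with probability at most $4e^{-c\lambda}\le1/n$. □

### D.2 Proof of Theorem 4.1

**Construction.** Let $N=80K\lceil1+\log_2n\rceil$ and

$$M_w=\frac G{4\lambda\sqrt n},\qquad M=\frac{M_w}{32\sqrt N},\qquad\rho=\frac M{\mu\sqrt N},\qquad\Delta=\mu\rho^2,\qquad\tau=\frac\rho{16N^{3/2}}.$$

Note that $MN\tau=\Delta/16$ and $M_w^2\tau=64M\Delta$. Draw a uniformly random orthonormal family $e_1,\dots,e_N$ in the $v$-space. For $J\le N$, define

$$\psi_J(v,w)=\max\Big\{\max_{j\le J}M(\langle e_j,v\rangle-j\tau),\ M(\|v\|-2\rho),\ M_w\|w\|-\Delta\Big\},$$

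$$\Psi_J(x)=\min_{x'}\Big\{\psi_J(x')+\frac L4\|x-x'\|^2\Big\},\qquad f_i(x)=\frac\mu2\|x\|^2+\Psi_N(x)+\langle\xi_i,w\rangle.$$

The components are $\mu$-strongly convex and $L$-smooth. Since $\nabla f_i(x^*)=(0,\xi_i)$, Assumption 2.2 holds and $\Sigma_*$ does not depend on the $e_j$.

The gradient of $\Psi_J$ is a subgradient of $\psi_J$ at the minimizing point $x'=(v',w')$. Its two parts therefore have norms at most $M$ and $M_w$. Our hypothesis gives $\kappa\ge8192N^2$, so

$$\|v'-v\|\le\tau/8,\qquad M_w\|w'-w\|\le\Delta/4,\qquad\psi_J-\Delta/8\le\Psi_J\le\psi_J.\tag{13}$$

At $v=-\rho N^{-1/2}\sum_je_j$ and $w=0$, we have $F\le-\Delta/2$. Hence $\frac\mu2\|x^*\|^2+\psi_N(x^*)\le-3\Delta/8$. Using $\psi_N\ge-\Delta$ and the chain terms, we obtain

$$\|x^*\|\le2\rho\le D,\qquad\langle e_j,v^*\rangle\le-5N\tau\quad\text{for all }j.\tag{14}$$

**A truncated run.** Condition on the method's randomness. Keep a counter $J$, initially $1$. At a query $(v,w)$, increase $J$ by one if $J<N$ and

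$$\|v\|\le4\rho,\qquad M_w\|w\|\le2\Delta,\qquad|\langle e_J,v\rangle|>\tau/8.\tag{15}$$

Then answer using $\Psi_J$ in place of $\Psi_N$.

Divide each epoch into windows: when $R$ indices remain, the next window contains $\lceil R/2\rceil$ queries. There are at most $N/80$ windows in the whole run. Eliminating the linear terms $\mu x_j$ from the gradients shows that each query has the form

$$x_t=p_t+\sum_{j<t,\ j\text{ in the window of }t}a_{tj}\big(\nabla\Psi_{J_j}(x_j)+(0,\xi_{i_j})\big).\tag{16}$$

Here $J_j$ is the counter used to answer query $j$, the coefficient vector $a_t$ is fixed, and $p_t=(p_t^v,p_t^w)$ is determined at the start of the window.

Given the history, each $e_j$ with $j>J$ is uniform on a sphere in a space of dimension at least $d/4$. Put $\theta=\tau/(64\rho)$. Since $d\ge CN^3\log n$, spherical concentration and a union bound give the following with probability at least $0.9$:

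- $|\langle e_j,v_t\rangle|\le\theta\|v_t\|$ for every query and the output, and all $j$ above the counter just before time $t$;
- $|\langle e_j,p_t^v\rangle|\le\theta\|p_t^v\|$ for every query, and all $j$ above the counter at the start of its window.

Call this event $\mathcal G$.

**On $\mathcal G$, the truncated run is the true run.** It suffices to show that no omitted chain term exceeds $\psi_J$ at $x'$, since $x'$ is then also the minimizing point for $\Psi_N$. By (13), each omitted term is at most $M(\theta\|v\|+\tau/8-(J+1)\tau)$.

If $\|v\|>4\rho$, the term $M(\|v'\|-2\rho)$ is larger. If $\|v\|\le4\rho$, the omitted terms are at most $-M(J+3/4)\tau$, and there are two cases. When $M_w\|w\|>2\Delta$, the term $M_w\|w'\|-\Delta$ is positive. Otherwise, if any term is omitted, the updated counter satisfies $|\langle e_J,v\rangle|\le\tau/8$, so chain term $J$ is at least $-M(J+1/4)\tau$.

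**The counter grows slowly.** Call query $t$ *exceptional* if

$$\Big\|p_t^w+\sum_ja_{tj}\xi_{i_j}\Big\|<\frac{G\|a_t\|_2}{2\lambda}.$$

By Lemma D.1, each window contains at most two exceptional queries in expectation.

On $\mathcal G$, consider an increase of the counter that is not the first in its window. The vector $e_J$ in (15) was hidden when the window began. By (15) and (16),

$$\tau/8<\theta\big(4\rho+M\|a_t\|_1\big)+M\|a_t\|_1\le\tau/16+2M\|a_t\|_1.$$

Thus $\|a_t\|_1>\tau/(32M)$. If the query were not exceptional, we would have

$$\|w_t\|\ge2M_w\sqrt n\,\|a_t\|_2-M_w\|a_t\|_1\ge M_w\|a_t\|_1>2\Delta/M_w,$$

contradicting (15).

On $\mathcal G$, the final counter is therefore at most one plus the number of windows plus the number of exceptional queries. This sum has expectation at most $N/20$. By Markov's inequality, with probability at least $0.8$, $\mathcal G$ holds and $J\le N/2$ at the end.

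On this event, consider the output $\hat x=(\hat v,\hat w)$. If $\|\hat v\|>4\rho$, then $\|\hat x-x^*\|\ge2\rho$ by (14). Otherwise $|\langle e_j,\hat v\rangle|\le\tau/16$ for all $j>N/2$, and (14) gives

$$\|\hat x-x^*\|^2\ge\frac N2(4N\tau)^2=\frac{\rho^2}{32}.$$

Some fixed family $(e_j)$ therefore has expected squared error at least $\rho^2/40$. Finally, $\rho^2\ge c\,d\sigma^2/(\mu^2nK^2\log^4n)$. □
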